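\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hs}{\widehat{s}_n}
\newcommand{\hP}{\widehat{P}_n}
\newcommand{\tP}{\widetilde{P}_n}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\one}{\mathbf{1}}

\title{The Stein test for the Zeta distribution on the whole parameter space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the weighted $L^2$ statistic of \citet{EH} for testing fit to the Zeta family. Its limit null distribution is known when the shape parameter converges to a point of $(1,\infty)$. We prove a Berry--Esseen bound for every sample size and every parameter: the error is at most a constant divided by the square root of the expected number of observations equal to $3$. This order is attained, and the error tends to zero if and only if that expected number diverges. We also find the limit laws along arbitrary parameter sequences $(s_n)$. The parametric bootstrap is asymptotically exact if and only if $n3^{-s_n}\to\infty$. At nominal level $5\%$ its size over the Zeta family tends to about $9.53\%$. A slightly enlarged critical value gives the correct asymptotic size and preserves consistency.
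\end{abstract}

\noindent{\em MSC 2010 subject classifications.} Primary 62G10; Secondary 62E20, 62F40.\\
{\em Key words and phrases.} Goodness-of-fit; Zeta distribution; Berry--Esseen bound; triangular arrays; parametric bootstrap; asymptotic size.

\section{Introduction}\label{sec:Intro}

This paper concerns tests of fit for the Zeta (Zipf, discrete Pareto) family $\mathcal Z$, the basic power-law model for counts. Its probability mass functions are
\[
p_s(k)=\frac{k^{-s}}{\zeta(s)},\qquad k\in\N,\ s>1.
\]
From iid.\ copies $X_1,\dots,X_n$ of an $\N$-valued random variable $X$ one wants to test
\[
H_0:\ \PP^X\in\mathcal Z .
\]
The hypothesis puts no restriction on $s$. The size of a test is therefore a supremum over $(1,\infty)$, and the model degenerates at both ends of this interval.

Tests of $H_0$ have been based on the empirical distribution function \citep{H96}, the Mellin transform \citep{M09} and Stein characterizations \citep{BEN,EH,BEK}. We work with the statistic of \citet{EH}. Let $w$ be a positive integrable weight on $[0,1]$, and let $\|\cdot\|$ be the norm of $L^2_w=L^2([0,1],w(t){\rm d}t)$. Put $e_k(t)=(1-t)t^k$ and
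\[
h_s(k)=\mu_k(s)e_{k-1}-e_k\in L^2_w,\qquad \mu_1(s)=0,\qquad \mu_k(s)=\Big(\frac{k}{k-1}\Big)^s,\quad k\ge2 .
\]
The Stein identity reads $\E_sh_s(X)=0$. With $M(s)=-\zeta'(s)/\zeta(s)$, the maximum likelihood estimator solves $M(\hs)=n^{-1}\sum_j\log X_j$, and the test statistic is
\[
T_n=\frac1n\|S_n(\hs)\|^2,\qquad S_n(s)=\sum_{j=1}^nh_s(X_j).
\]
If all observations equal $1$, we set $\hs=\infty$ and $T_n=0$. Write $u_s(k)=M(s)-\log k$ for the score, $I=-M'$ for the Fisher information, $g_s=\partial_sh_s$ and $a_s=\E_sg_s(X)$. Let $Z_s$ be the centered Gaussian element of $L^2_w$ with the covariance of
\[
W_s(X)=h_s(X)+a_sI(s)^{-1}u_s(X),\qquad X\sim\mathrm{Zeta}(s).
\]

Theorem 2.2 of \citet{EH} states that $T_n\dto\|Z_{s_0}\|^2$ under $\mathrm{Zeta}(s_n)$ if $s_n\to s_0\in(1,\infty)$. They deduce that the parametric bootstrap has the right asymptotic level at each fixed parameter. \citet{BEK} obtain analogous results at a fixed parameter for a related statistic. Neither paper gives an error bound or treats the ends of the parameter space. Large parameters do occur in applications. One data set to which \citet{BEK} apply $T_n$ has $n=2036$ and $\hs=5.89$, so the fitted law predicts only about three observations equal to $3$.

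We remove the assumption on $(s_n)$. Let
\[
\Delta_n(s)=\sup_{x\ge0}\big|\PP_s(T_n\le x)-\PP(\|Z_s\|^2\le x)\big| .
\]
Our main result, Theorem \ref{thm:BE}, is that for a constant $C$ depending only on $w$,
\begin{equation}\label{eq:main}
\Delta_n(s)\le\frac{C}{\sqrt{np_s(3)}}\qquad\text{for all }n\ge1\text{ and all }s>1 .
\end{equation}
Theorem \ref{thm:limits} gives the limit laws along arbitrary parameter sequences. Corollary \ref{cor:sharp} shows that the order in \eqref{eq:main} is attained, and that $\Delta_n(s_n)\to0$ if and only if $np_{s_n}(3)\to\infty$.

These results determine the size of the bootstrap test. With $\overline H_{n,s}(x)=\PP_s(T_n\ge x)$, define the bootstrap $p$-value and a modified version by
\[
\hP=\overline H_{n,\hs}(T_n),\qquad \tP=\overline H_{n,\hs}\Big(\frac{T_n}{1+1/\log n}\Big)\ge\hP ,
\]
both being $1$ if $\hs=\infty$. Theorem \ref{thm:boot} computes $\lim_n\sup_{s>1}\PP_s(\hP\le\alpha)$ for $\alpha\le1/10$. The limit is close to $2\alpha$, whereas for $\tP$ it equals $\alpha$.

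General bounds for quadratic statistics do not yield \eqref{eq:main}. \citet{BG} obtain the rate $1/n$ for quadratic forms of iid.\ sums, with constants that involve several eigenvalues of the covariance operator. Here the normalized operator tends to one of rank one as $s\to\infty$, and the parameter is estimated. \citet{LLSSX} find the optimal rank-dependent rates for degenerate $U$-statistics under a third moment, for a fixed law and kernel. Like them, we condition on the observations outside a bounded set and replace the others by Gaussian variables. We do this with a coupling of Tusn\'ady type \citep[see][]{CP}, and we treat the remaining observations by Lindeberg's method. The computation of asymptotic size along drifting parameters follows \citet{AG}. In other models, \citet{LZ} showed that bootstrap tests can be oversized even in the limit.

Section \ref{sec:Asy} contains the statements and proofs, first for the null distribution, then for consistency, and finally for the bootstrap. Section \ref{sec:out} closes with comments and open questions.

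\section{Asymptotics}\label{sec:Asy}

The letters $C,c$ denote positive constants that may change from line to line. They may depend on $w$ and on fixed integers $K,q$, but not on $n$ or $s$. The same applies to $O(\cdot)$ and $\asymp$. Let $N_k=\#\{j:X_j=k\}$, and abbreviate
\[
\zeta=\zeta(s),\qquad m=np_s(3),\qquad \nu=n2^{-s}\ge m,\qquad \theta=\log_23,\qquad c_w=\theta^2\|e_1\|^2 .
\]
Recall that $\max\{1,1/(s-1)\}\le\zeta\le s/(s-1)$. We use the functions
\[
\chi(k)=k^{-2}\one\{k\ge2\},\qquad \eta(k)=2^{-s}W_s(k),\qquad
\Psi(k)=\big(\zeta^{-1}\log k,\ 2^{-s}g_s(k),\ \chi(k)\big),
\]
the last with values in the Hilbert space $\R\times L^2_w\times\R$.

\subsection{Gaussian approximation of the null distribution}

The first two lemmas linearize the statistic uniformly in $s$.

\begin{lemma}\label{lem:bounds}
Fix $K,q\in\N$. For all $s>1$ the following statements hold.
\begin{enumerate}[label=(\alph*)]
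\item $M(s)\le C\zeta$, $I(s)\asymp\zeta^22^{-s}$ and $|I'(s)|\le C\zeta I(s)$.
\item $\|h_s(k)\|\le C2^sk^{-2}$ and $\|g_s(k)\|+\|\partial_sg_s(k)\|\le C2^s\chi(k)$, also for $s=1$. Moreover $\|a_s\|\le C/\zeta$.
\item $\|\eta(k)\|+\|\Psi(k)\|\le C$ for $k\le K$, and
\[
\E_s\|\Psi(X)\|^q\le C2^{-s},\qquad \E_s\big[\|\eta(X)\|^q\one\{X>K\}\big]\le Cp_s(K+1).
\]
\item As $s\to\infty$, $\eta(1)=O(2^{-s})$, $\eta(2)=O((2/3)^s)$ and $\eta(3)\to-\theta e_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $M(s)-1/(s-1)$ is analytic near $1$. As $s\to\infty$, the Dirichlet series of $M$ gives
\begin{equation}\label{eq:M}
M(s)=2^{-s}\log2+3^{-s}\log3+O(4^{-s}).
\end{equation}
The remainder is positive, and its first two derivatives are also $O(4^{-s})$. On compact subsets of $(1,\infty)$ use continuity and $I>0$.

(b) For $k\ge2$ we have
\begin{equation}\label{eq:hpos}
h_s(k)(t)=(1-t)t^{k-1}\big(\mu_k(s)-1+(1-t)\big),
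\end{equation}
and $0\le\mu_k(s)-1\le(2^s-1)/(k-1)$ by convexity. Also $e_{k-1}\le1/k$ and $(1-t)^2t^{k-1}\le4/k^2$. The $i$th derivative of $h_s(k)$ is $\mu_k(s)\log^i(k/(k-1))e_{k-1}$. Together with $h_s(1)=-e_1$, this gives the first two bounds. The third follows from $\E_s\chi(X)\le Cp_s(2)$.

(c) Put $v(k)=1+\zeta^{-1}\log k$. By (a) and (b),
\[
\|\Psi(k)\|\le Cv(k)\one\{k\ge2\},\qquad \|\eta(k)\|\le C\big(k^{-2}+\zeta^{-2}v(k)\big).
\]
It thus suffices to show $\E_s[v(X)^q\one\{X>K\}]\le C(K+1)^{-s}$. For $s\le2$ this follows from $\PP_s(X>x)\le2x^{1-s}$ and $\zeta^{-1}\le s-1$. For $s\ge2$ use $k^{-s}\le(K+1)^{2-s}k^{-2}$ for $k>K$.

(d) We have $a_s=\sum_{k\ge1}p_s(k)\log(1+1/k)e_k=e_1\log2+O(2^{-s})$. By \eqref{eq:M},
\[
\eta(k)=2^{-s}h_s(k)+(M(s)-\log k)\big(e_1/\log2+O((2/3)^s)\big).
\]
Now insert $k=1,2,3$.
\end{proof}

\begin{lemma}\label{lem:lin}
Let
\[
R=\nu^{-1/2}\Big\|\sum_{j=1}^n\big(\Psi(X_j)-\E_s\Psi(X)\big)\Big\|,\qquad \delta_0=\frac1{nI(s)}\sum_{j=1}^nu_s(X_j).
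\]
There is $c_0>0$ such that, on the event $\{R\le c_0\sqrt\nu\}$,
\[
\zeta|\hs-s|\le\frac{CR}{\sqrt\nu},\qquad \zeta|\hs-s-\delta_0|\le\frac{CR^2}{\nu},\qquad
\Big\|2^{-s}S_n(\hs)-\sum_{j=1}^n\eta(X_j)\Big\|\le CR^2 .
\]
Moreover $\E_sR^2\le C$. In particular $\zeta(\hs-s)=O_\PP(\nu^{-1/2})$ whenever $\nu\to\infty$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:bounds} gives $\E_sR^2\le C$ and $\zeta|\delta_0|\le CR/\sqrt\nu$. If $|\sigma-s|\le1/(2\zeta)$, then $\sigma-1\ge(s-1)/2$ and $\zeta(\sigma)\le3\zeta$. Hence $I(\sigma)/I(s)=1+O(\zeta|\sigma-s|)$ on this interval. The likelihood equation is $\int_s^{\hs}I(\sigma){\rm d}\sigma=I(s)\delta_0$. For small $c_0$ its unique solution lies in the interval, and $\delta=\hs-s$ satisfies $|\delta|\le2|\delta_0|$ and $|\delta-\delta_0|\le C\zeta\delta_0^2$. This proves the first two bounds.

By Taylor's formula,
\[
S_n(\hs)-\sum_jW_s(X_j)=\delta\big(S_n'(s)-na_s\big)+(\delta-\delta_0)na_s+O\Big(\delta^22^s\sum_j\chi(X_j)\Big).
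\]
We have $\|S_n'(s)-na_s\|\le2^s\sqrt\nu R$, $\|a_s\|\le C/\zeta$ and $\sum_j\chi(X_j)\le C\nu+\sqrt\nu R\le C\nu$. So each of the three terms has norm at most $C2^sR^2$.
\end{proof}

We need a coupling that holds for arbitrarily small cell probabilities. For $r\in\N$, $0<p<1$ and $0\le y\le r$, let
\[
z(y)=\operatorname{sgn}(y-rp)\Big(2y\log\frac{y}{rp}+2(r-y)\log\frac{r-y}{r(1-p)}\Big)^{1/2}.
\]
\citet{ZS}, completing work of Alfers and Dinges, proved that $V\sim\mathrm{Bin}(r,p)$ satisfies
\begin{equation}\label{eq:ZS}
\PP(V<k)\le\Phi(z(k))\le\PP(V\le k),\qquad k=1,\dots,r-1,
\end{equation}
where $\Phi$ is the standard normal distribution function. The inequalities extend to $k=0$ and $k=r$, because $\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$.

\begin{lemma}\label{lem:coupling}
Let $\mathbf q=(q_1,\dots,q_K)$ be a probability vector with positive entries, and let $G$ be standard normal in $\R^K$. There is a matrix $B$ with $BB^\top=\operatorname{diag}(\mathbf q)-\mathbf q\mathbf q^\top$ and, for each $r\in\N_0$, a function $N^{(r)}$ of $G$ with law $\mathrm{Mult}(r,\mathbf q)$ such that
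\[
|N^{(r)}-r\mathbf q-\sqrt r\,BG|\le C(1+|G|^2).
\]
The constant depends only on $K$.
\end{lemma}

\begin{proof}
The cases $r=0$ and $K=1$ are trivial. Otherwise put $p=q_1$ and $v=\sqrt{rp(1-p)}$, and let $V$ be the $\Phi(G_1)$-quantile of $\mathrm{Bin}(r,p)$.

Suppose that $G_1=z(y)$ for some $y\in[0,r]$. Then $|V-y|\le1$ by \eqref{eq:ZS}. Taylor's formula for $z^2$ gives $y-rp=\tilde vG_1$, where $\tilde v=\sqrt{r\vartheta(1-\vartheta)}$ for some $\vartheta$ between $p$ and $y/r$. Since $|\tilde v^2-v^2|\le|y-rp|=\tilde v|G_1|$, we have $|\tilde v-v|\le|G_1|$. Thus
\begin{equation}\label{eq:Tus}
|V-rp-vG_1|\le1+G_1^2 .
\end{equation}
If $G_1<z(0)$, then $V=0$ and $G_1^2\ge2rp\ge2v^2$, so \eqref{eq:Tus} still holds. The case $G_1>z(r)$ is symmetric.

Take $V$ as the first count. By induction, use $G'=(G_2,\dots,G_K)$ to distribute the other $r'=r-V$ trials according to $\mathbf q'=(q_2,\dots,q_K)/(1-p)$, with matrix $B'$. Put $a=r(1-p)$ and $d=|\sqrt{r'}-\sqrt a|$. By \eqref{eq:Tus},
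\[
d\max\{d,\sqrt a\}\le|r'-a|\le\sqrt a|G_1|+1+G_1^2,
\]
whence $d\le C(1+|G_1|)$. The asserted bound follows with
\[
BG=\big(\sqrt{p(1-p)}\,G_1,\ -\sqrt{p(1-p)}\,G_1\mathbf q'+\sqrt{1-p}\,B'G'\big).
\]
Dividing the bound by $\sqrt r$ and letting $r\to\infty$ identifies $BB^\top$.
\end{proof}

The next lemma bounds the Gaussian measure of a shell. Its constant stays bounded as the covariance approaches rank one, provided that the shift is small enough.

\begin{lemma}\label{lem:shell}
Let $G$ be standard normal in $\R^K$. Let $L:\R^K\to L^2_w$ be linear with singular values $\ell_1\ge\ell_2\ge\dots$, where $\ell_2>0$. For $y\in L^2_w$, $x\ge0$ and $\varepsilon>0$,
\[
\PP\Big(\big|\|y+LG\|-x\big|\le\varepsilon(1+|G|^2)\Big)\le\frac{C\varepsilon}{\ell_1}\Big(1+\frac{\|y\|}{\ell_2}\Big).
\]
\end{lemma}

\begin{proof}
We first bound the density of $\|y+LG\|$. By the singular value decomposition, $\|y+LG\|^2=V_1^2+V_2^2+\rho^2$ with independent $V_1,V_2$ and $\rho\ge0$. Here $V_i\sim N(y_i,\ell_i^2)$ with $|y_i|\le\|y\|$, and $\E\rho\le\|y\|+\sqrt K\ell_2$. Let $f_i$ be the density of $V_i$. Given $\rho$, the density of the norm at $x>\rho$ is $xJ\le rJ+\rho J$, where $r=\sqrt{x^2-\rho^2}$ and
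\[
J=\int_0^{2\pi}f_1(r\cos\vartheta)f_2(r\sin\vartheta){\rm d}\vartheta\le\frac1{\ell_1\ell_2}.
\]
If $r\le2\|y\|$, then $rJ\le2\|y\|/(\ell_1\ell_2)$. Let $r>2\|y\|$. On the arcs where $|\sin\vartheta|\ge2^{-1/2}$ we have $|r\sin\vartheta-y_2|\ge r/5$, so $rf_2(r\sin\vartheta)\le C$. On the other two arcs, the substitution $v=r\sin\vartheta$ gives $\int rf_2(r\sin\vartheta){\rm d}\vartheta\le2\sqrt2$. Hence $rJ\le C/\ell_1$. Averaging over $\rho$ bounds the density by $C\ell_1^{-1}(1+\|y\|/\ell_2)$.

Now split according to $i-1\le|G|^2<i$ and use $\E[e^{|G|^2/4}f(G)]=2^{K/2}\E f(\sqrt2G)$. The probability in the lemma is at most
\[
2^{K/2}\sum_{i\ge1}e^{-(i-1)/4}\,\PP\Big(\big|\|y+\sqrt2LG\|-x\big|\le\varepsilon(i+1)\Big),
\]
and the density bound applies to each term.
\end{proof}

\begin{theorem}\label{thm:BE}
There is a constant $C$, depending only on $w$, such that
\[
\Delta_n(s)\le\frac{C}{\sqrt{np_s(3)}}\qquad\text{for all }n\ge1,\ s>1 .
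\]
\end{theorem}

\begin{proof}
We may assume $m\ge1$. Fix $K=3^{16}$, so that $p_s(K)/p_s(3)=3^{-15s}$.

\emph{Step 1: splitting the sample.} Let $\kappa=\PP_s(X\le K)$ and $q_k=p_s(k)/\kappa$ for $k\le K$. Take $B$ and $G$ from Lemma \ref{lem:coupling}. For $f\in\{\eta,\Psi\}$ define
\[
\bar f(k)=\begin{cases}\sum_{l\le K}q_lf(l),&k\le K,\\ f(k),&k>K,\end{cases}
\qquad L_fG=\sqrt\kappa\sum_{k\le K}(BG)_kf(k).
\]
Then $L_fG$ has the covariance of $f(X)-\bar f(X)$, and this difference is uncorrelated with $\bar f(X)$. Let $\mathcal F$ be generated by $\max\{X_j,K\}$, $j\le n$, and take $G$ independent of $\mathcal F$. Put
\[
L=\frac{L_\eta}{\sqrt{p_s(3)}},\qquad \xi_j=\frac{\bar\eta(X_j)}{\sqrt m},\qquad Y=\sum_{j=1}^n\xi_j .
\]
The $\xi_j$ are centered and $\mathcal F$-measurable. If $Y'$ is centered Gaussian with the covariance of $Y$ and independent of $G$, then
\begin{equation}\label{eq:Zsplit}
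Y'+LG\stackrel{d}{=}\frac{Z_s}{2^s\sqrt{p_s(3)}} .
\end{equation}
For $k\le K$ we have $\bar\eta(k)=-\kappa^{-1}\E_s[\eta(X)\one\{X>K\}]$. Lemma \ref{lem:bounds}(c) and $\kappa\ge p_s(K)$ give $\E_s\|\bar\eta(X)\|^q\le Cp_s(K)$, that is,
\begin{equation}\label{eq:mom}
n\E\|\xi_1\|^q\le C3^{-15s}m^{1-q/2},\qquad q=2,\dots,6 .
\end{equation}

\emph{Step 2: singular values of $L$.} We claim that
\begin{equation}\label{eq:sing}
\ell_1\ge c,\qquad \ell_7^2\ge c\,3^{-5s}.
\end{equation}
For $v\in L^2_w$ and $2\le k\le K$,
\begin{equation}\label{eq:var}
\E\langle LG,v\rangle^2=\min_{b\in\R}\sum_{l\le K}\frac{p_s(l)}{p_s(3)}\big(\langle\eta(l),v\rangle-b\big)^2
\ge\frac12\Big(\frac3k\Big)^s\langle\eta(k)-\eta(1),v\rangle^2 .
\end{equation}
The elements $v$ of $\operatorname{span}(e_1,\dots,e_9)$ orthogonal to $e_1$ and $a_s$ form a space of dimension at least $7$. For such $v$ put $v_k=\langle v,e_k\rangle$ and $d_k=\mu_k(s)v_{k-1}-v_k$. Then
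\[
\langle\eta(k)-\eta(1),v\rangle=2^{-s}d_k,\qquad v_k=-\sum_{l=2}^k(k/l)^sd_l .
\]
Hence $\|v\|\le C\max_{1\le k\le9}|v_k|\le C(9/2)^s\max_{2\le k\le9}|d_k|$. By \eqref{eq:var},
\[
\E\langle LG,v\rangle^2\ge c\,3^{-s}4^{-s}(2/9)^{2s}\|v\|^2=c\,3^{-5s}\|v\|^2 .
\]
This proves the bound on $\ell_7$, and the bound on $\ell_1$ for bounded $s$. For large $s$, use \eqref{eq:var} with $k=3$ and $v=e_1$, together with Lemma \ref{lem:bounds}(d).

\emph{Step 3: coupling.} Let $r=\sum_{k\le K}N_k$. Given $\mathcal F$, the vector $(N_1,\dots,N_K)$ is $\mathrm{Mult}(r,\mathbf q)$. Since $T_n$ and $R$ depend only on the counts, we may take this vector to be $N^{(r)}$. Put
\[
R_1=|\sqrt r-\sqrt{n\kappa}|,\qquad R_2=\nu^{-1/2}\Big\|\sum_j\big(\bar\Psi(X_j)-\E_s\Psi(X)\big)\Big\|,
\]
and let $Q=1+R_1^2+R_2^2$ and $D=Q(1+|G|^2)$. The variable $Q$ is $\mathcal F$-measurable. Independent centered elements $U_j$ of a Hilbert space satisfy
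\begin{equation}\label{eq:four}
\E\Big\|\sum_jU_j\Big\|^4\le3\Big(\sum_j\E\|U_j\|^2\Big)^2+\sum_j\E\|U_j\|^4 .
\end{equation}
We have $R_1\le|r-n\kappa|/\sqrt{n\kappa}$ and $\min\{n\kappa,\nu\}\ge1$. So \eqref{eq:four}, Jensen's inequality and Lemma \ref{lem:bounds}(c) give $\E Q^2\le C$. By Lemma \ref{lem:coupling},
\begin{equation}\label{eq:dec}
\sum_jf(X_j)=\sum_j\bar f(X_j)+\sum_{k\le K}(N_k-rq_k)f(k)=\sum_j\bar f(X_j)+\sqrt n\,L_fG+O(D).
\end{equation}
The squared Hilbert--Schmidt norm of $L_\Psi$ is at most $\E_s\|\Psi(X)\|^2\le C2^{-s}$. Taking $f=\Psi$ therefore gives $R\le C\sqrt D+CD/\sqrt\nu$.

Choose $c_1\in(0,1)$ so small that $R\le C\sqrt D\le c_0\sqrt\nu$ on $\{D\le c_1m\}$. The complement of this event has probability at most $C/m$. On the event, Lemma \ref{lem:lin} and \eqref{eq:dec} with $f=\eta$ yield
\[
\Big|\frac{\sqrt{T_n}}{2^s\sqrt{p_s(3)}}-\|Y+LG\|\Big|\le\frac{CQ}{\sqrt m}(1+|G|^2).
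\]
Apply Lemma \ref{lem:shell} conditionally on $\mathcal F$. The Kolmogorov distance between the two variables on the left is at most
\begin{equation}\label{eq:first}
\frac Cm+\frac{C}{\ell_1\sqrt m}\,\E\Big[Q\Big(1+\frac{\|Y\|}{\ell_2}\Big)\Big]\le\frac C{\sqrt m}.
\end{equation}
Here we used Cauchy--Schwarz, \eqref{eq:sing}, and $\E\|Y\|^2\le C3^{-15s}\le C\ell_2^2$.

\emph{Step 4: replacing $Y$ by $Y'$.} With $\Sigma=LL^*$ and $\tau\in\R$,
\[
\varphi_\tau(y):=\E e^{{\rm i}\tau\|y+LG\|^2}=d(\tau)\exp\big({\rm i}\tau\langle(1-2{\rm i}\tau\Sigma)^{-1}y,y\rangle\big),
\]
where $d(\tau)=\prod_k(1-2{\rm i}\tau\ell_k^2)^{-1/2}$, so that $|d(\tau)|\le(1+4\tau^2\ell_7^4)^{-7/4}$. The exponent is a quadratic form in $y$ with norm at most $|\tau|$ and nonpositive real part. The third Fr\'echet derivative of $\varphi_\tau$ at $y$ is thus bounded by $C|d(\tau)|(\tau^2+|\tau|^3)(1+\|y\|)^3$.

Replace the $\xi_j$ one at a time by independent centered Gaussian elements with the same covariance. These also satisfy \eqref{eq:mom}, by the equivalence of Gaussian moments. All hybrid sums have bounded fourth moments by \eqref{eq:four}. In each replacement the Taylor terms of order at most two cancel. Hence \eqref{eq:mom} with $q=3$ and $q=6$ gives
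\[
|\E\varphi_\tau(Y)-\E\varphi_\tau(Y')|\le C|d(\tau)|(\tau^2+|\tau|^3)\,3^{-15s}m^{-1/2}.
\]
By Fourier inversion, the Kolmogorov distance between $\|Y+LG\|^2$ and $\|Y'+LG\|^2$ is at most
\[
\frac{C3^{-15s}}{\sqrt m}\int_\R\frac{|\tau|+\tau^2}{(1+4\tau^2\ell_7^4)^{7/4}}{\rm d}\tau
\le\frac{C3^{-15s}}{\sqrt m}\big(\ell_7^{-4}+\ell_7^{-6}\big)\le\frac C{\sqrt m}.
\]
Together with \eqref{eq:Zsplit} and \eqref{eq:first}, this proves the theorem.
\end{proof}

Lemma \ref{lem:shell}, applied to \eqref{eq:Zsplit} given $Y'$, also shows that
\begin{equation}\label{eq:anti}
\PP\Big(\Big|\frac{\|Z_s\|}{2^s\sqrt{p_s(3)}}-x\Big|\le\varepsilon\Big)\le C\varepsilon,\qquad s>1,\ x\ge0,\ \varepsilon>0 .
\end{equation}

\subsection{Limit null distributions}

Let the $n$th sample now come from $\mathrm{Zeta}(s_n)$, where $s_n>1$ is arbitrary. The quantities $\zeta,m,\nu$ refer to $s=s_n$. For large parameters the sample contains only small values, and $T_n$ has the following form.

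\begin{lemma}\label{lem:small}
There are smooth maps $F_{n,j}:(1,\infty)\to L^2_w$ such that $S_n(\hs)=F_{n,N_3}(\hs)$ whenever $2\le\max_jX_j\le3$. As $\sigma\to\infty$, uniformly in $n\ge1$ and $j\ge0$,
\begin{align}
F_{n,j}(\sigma)&=\theta2^\sigma\Big[(n3^{-\sigma}-j)e_1+O\big((n3^{-\sigma}+j)(3/4)^\sigma\big)\Big],\label{eq:F}\\
F_{n,j}'(\sigma)&=-\theta2^\sigma\Big[\big(n3^{-\sigma}\log\tfrac32+j\log2\big)e_1+O\big((n3^{-\sigma}+j)(3/4)^\sigma\big)\Big].\label{eq:Fprime}
\end{align}
If $\max_jX_j\le2$, then $T_n=n\Gamma(N_2/n)$. The function $\Gamma$ does not depend on $n$, increases near $0$, and satisfies $\Gamma(0)=0$ and $\Gamma(x)=c_wx^{2\theta-2}(1+O(x^{2-\theta}))$ as $x\downarrow0$.
\end{lemma}

\begin{proof}
The likelihood equation gives $N_2=nM(\hs)/\log2-\theta N_3$, and $N_1=n-N_2-N_3$. With $b_\sigma=h_\sigma(2)-h_\sigma(1)=(2^\sigma+1)e_1-e_2$, we may therefore take
\[
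F_{n,j}(\sigma)=n\Big(\frac{M(\sigma)}{\log2}b_\sigma-e_1\Big)+j\big(h_\sigma(3)+e_1-\theta b_\sigma\big).
\]
By \eqref{eq:M}, the first bracket is $\theta(2/3)^\sigma e_1+O(2^{-\sigma})$. The second is $-\theta2^\sigma e_1+O((3/2)^\sigma)$. Both expansions may be differentiated, which proves \eqref{eq:F} and \eqref{eq:Fprime}.

For $x>0$ set $\Gamma(x)=\|F_{1,0}(\sigma)\|^2$, where $M(\sigma)=x\log2$. Then $x=2^{-\sigma}(1+O((2/3)^\sigma))$, and \eqref{eq:F} gives the expansion of $\Gamma$. Monotonicity follows because $M$ decreases and $\langle F_{1,0}(\sigma),F_{1,0}'(\sigma)\rangle<0$ for large $\sigma$.
\end{proof}

In the next theorem $\lambda\in(0,\infty)$, the $G_k$ are iid.\ standard normal, and $\mathcal E$ is standard exponential. The $\Pi_k$ are independent Poisson variables with means $\lambda/k$, and $\Pi=\Pi_1$. We also write
\[
\psi(k)=\|h_1(k)\|,\qquad \psi^{\leftarrow}(y)=\inf\{k\ge2:\psi(k)\le y\},\qquad U_n=\frac{(9/4)^{s_n}T_n}{nc_w}.
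\]

\begin{theorem}\label{thm:limits}
Every sequence $(s_n)$ has a subsequence that falls under one of the following cases. Along any such sequence or subsequence, the stated limit holds.
\begin{enumerate}[label=(\roman*)]
\item If $n(s_n-1)\to0$, then $n(s_n-1)\log\psi^{\leftarrow}(\sqrt{nT_n})\dto\mathcal E$.
\item If $n(s_n-1)\to\lambda$, then $nT_n\dto\|\sum_{k\ge1}\Pi_kh_1(k)\|^2$.
\item If $s_n\to1$ and $n(s_n-1)\to\infty$, then $T_n/(s_n-1)\dto\|\sum_{k\ge1}k^{-1/2}G_kh_1(k)\|^2$.
\item If $s_n\to s_0\in(1,\infty)$, then $T_n\dto\|Z_{s_0}\|^2$.
\item If $s_n\to\infty$ and $n3^{-s_n}\to\infty$, then $(3/4)^{s_n}T_n\dto c_wG_1^2$.
\item If $n3^{-s_n}\to\lambda$, then $(3/4)^{s_n}T_n\dto c_w(\Pi-\lambda)^2/\lambda$.
\item If $n3^{-s_n}\to0$ and $n2^{-s_n}\to\infty$, then $\sqrt{n2^{-s_n}}\,(U_n-1)\dto(2\theta-2)G_1$.
\item If $n2^{-s_n}\to\lambda$, then $U_n\dto(\Pi/\lambda)^{2\theta-2}$.
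\item If $n2^{-s_n}\to0$, then $\PP(T_n=0)\to1$.
\end{enumerate}
The limit laws in (i)--(v) have no atoms.
\end{theorem}

Case (iv) is the theorem of \citet{EH}.

\begin{proof}
The first assertion follows from the compactness of $[0,\infty]$. In cases (i)--(vii) we have $\nu\to\infty$, so Lemma \ref{lem:lin} applies.

\emph{Case (i).} Put $\lambda_n=n(s_n-1)$, so that $np_{s_n}(k)\le\lambda_n/k$. With probability tending to one, $N_1=0$ and $\hs\le2$. We work on this event. By \eqref{eq:hpos}, $0\le h_1(k)\le h_{\hs}(k)\le3h_1(k)$ pointwise for $k\ge2$. For $l\ge k\ge2$ and $0<t<1$,
\[
\frac{h_1(l)(t)}{h_1(k)(t)}=t^{l-k}\,\frac{(l-1)^{-1}+1-t}{(k-1)^{-1}+1-t}\le\min\Big\{1,\frac{k-1}{l-1}+\frac{k-1}{l-k+1}\Big\}\le\frac{3k}l .
\]
Thus $\psi$ decreases on $\{2,3,\dots\}$, and
\begin{equation}\label{eq:psi}
\psi(l)\le3(k/l)\psi(k),\qquad l\ge k\ge2 .
\end{equation}
Fix $x>0$ and let $k_n=\lfloor e^{x/\lambda_n}\rfloor$. If $\min_jX_j\le k_n$, then $\sqrt{nT_n}\ge\psi(k_n)$. Otherwise $\sqrt{nT_n}\le3\sum_j\psi(X_j)\one\{X_j>k_n\}$, and by \eqref{eq:psi} the right side has mean at most $9\lambda_n\psi(k_n)$. Hence
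\[
\PP\big(\psi^{\leftarrow}(\sqrt{nT_n})>k_n\big)=\PP\big(\sqrt{nT_n}<\psi(k_n)\big)=\PP\big(\min_jX_j>k_n\big)+o(1).
\]
Since $k_n^{1-s_n}\to1$, we have $n\PP_{s_n}(X\le k_n)\sim\lambda_n\log k_n\to x$. The last probability therefore tends to $e^{-x}$.

\emph{Case (ii).} We have $\hs\to1$ in probability and $(N_1,\dots,N_K)\dto(\Pi_1,\dots,\Pi_K)$ for each $K$. By Lemma \ref{lem:bounds}(b),
\[
\E\sum_{k>K}N_k\sup_{1\le\sigma\le2}\|h_\sigma(k)\|\le Cn(s_n-1)\sum_{k>K}k^{-3}.
\]
It follows that $S_n(\hs)\dto S=\sum_k\Pi_kh_1(k)$, where the series converges absolutely almost surely.

Suppose that $A=\{\|S\|=x\}$ has probability $10\varepsilon>0$. Choose an event $A'$ depending only on $\Pi_1,\dots,\Pi_K$, for some $K\ge1$, with $\PP(A\triangle A')<\varepsilon$. Draw $k,k'$ independently of each other and of $(\Pi_l)$, with probabilities proportional to $1/l$ on $\{K+1,\dots,K'\}$. Add a point to the configuration $(\Pi_l)$ at $k$, at $k'$, or at both. For large $K'$, each of these operations changes its law by less than $\varepsilon$ in total variation. Indeed, it only shifts the total count of the block by $1$ or $2$, and this count is Poisson with mean $\sum_{K<l\le K'}\lambda/l\to\infty$.

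The operations do not affect $A'$. So with probability at least $9\varepsilon-3\cdot2\varepsilon>0$, all four configurations lie in $A$. Writing $h=h_1(k)$ and $h'=h_1(k')$, we then have
\[
0=\|S+h+h'\|^2-\|S+h\|^2-\|S+h'\|^2+\|S\|^2=2\langle h,h'\rangle .
\]
This contradicts the positivity of \eqref{eq:hpos}. Hence $\|S\|$ has no atoms.

\emph{Cases (iii)--(v).} Here $m\to\infty$, so by Theorem \ref{thm:BE} it suffices to study $Z_s=\sum_k\sqrt{p_s(k)}W_s(k)G_k$. This series is continuous in mean square on $(1,\infty)$ by dominated convergence, which gives (iv). We also have, in mean square,
\begin{equation}\label{eq:ends}
\frac{Z_s}{\sqrt{s-1}}\to\sum_kk^{-1/2}G_kh_1(k)\quad(s\to1),\qquad
(3/4)^{s/2}Z_s\to-\theta G_3e_1\quad(s\to\infty).
\end{equation}
For the first limit, the score term has second moment $\|a_s\|^2/((s-1)I(s))=O(\zeta^{-3})$, and dominated convergence applies to the rest. The second follows from Lemma \ref{lem:bounds}(d) and from part (c) with $K=3$. The three limits are squared norms of nonzero centered Gaussian elements, so they have no atoms.

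\emph{Case (vi).} Suppose more generally that $\liminf m>0$ and $n4^{-s_n}\to0$. Then $\max_jX_j\in\{2,3\}$ with probability tending to one. Moreover $m(3/4)^{s_n}\to0$, and $m(\hs-s_n)=o_\PP(1)$ because $m^2/\nu\le n4^{-s_n}$. By \eqref{eq:F},
\begin{equation}\label{eq:lattice}
V_n:=2^{-s_n}\sqrt{nT_n/c_w}=|N_3-n3^{-s_n}|+o_\PP(1).
\end{equation}
In case (vi) we have $N_3\dto\Pi$, and the claim follows.

\emph{Cases (vii)--(ix).} With probability tending to one, $\max_jX_j\le2$. As $N_2=O_\PP(\nu)$, Lemma \ref{lem:small} gives
\begin{equation}\label{eq:U}
U_n=(N_2/\nu)^{2\theta-2}\big(1+O_\PP((3/4)^{s_n})\big).
\end{equation}
The variable $N_2$ is binomial with mean $\nu+o(1)$, and $\nu(9/16)^{s_n}=n(9/32)^{s_n}\to0$. The central limit theorem and the delta method give (vii). The Poisson limit theorem gives (viii) and (ix).
\end{proof}

\begin{corollary}\label{cor:sharp}
We have $\Delta_n(s_n)\to0$ if and only if $np_{s_n}(3)\to\infty$. If $n3^{-s_n}\to\infty$ and $n4^{-s_n}\to0$, then
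\[
\liminf_{n\to\infty}\sqrt{np_{s_n}(3)}\,\Delta_n(s_n)>0 .
\]
\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{thm:BE}. If $m\not\to\infty$, a subsequence falls under (i), (ii) or (vi)--(ix). Normalize $T_n$ and $\|Z_{s_n}\|^2$ by the factor $(s_n-1)^{-1}$ in the first two cases, and by $(3/4)^{s_n}$ in the others. By \eqref{eq:ends}, the normalized $\|Z_{s_n}\|^2$ has a limit law without atoms and with a finite exponential moment. We check that the normalized $T_n$ has a different limit.

In case (i), $\sqrt{nT_n}\le C\sum_jX_j^{-2}=O_\PP(\lambda_n)$ on $\{\hs\le2\}$, so the limit is $0$. It is also $0$ in cases (vii)--(ix), by \eqref{eq:U}. In case (vi) it is discrete. In case (ii) it has no exponential moment, since $S$ has the independent summand $-\Pi_1e_1$ and $\E e^{c\Pi_1^2}=\infty$ for all $c>0$.

For the lower bound fix $\varepsilon>0$. Let $A_n$ be the union of the closed intervals of radius $\varepsilon$ about the points $|j-n3^{-s_n}|$, for integers $j$ with $|j-m|\le2\sqrt m$. By \eqref{eq:lattice} and Chebyshev's inequality, $\PP(V_n\in A_n)\ge1/2$ for large $n$. By \eqref{eq:anti}, the variable $2^{-s_n}\sqrt{n/c_w}\,\|Z_{s_n}\|$ lies in $A_n$ with probability at most $C\varepsilon$, which is below $1/4$ for small $\varepsilon$. There are at most $4\sqrt m+1$ intervals, so $2(4\sqrt m+1)\Delta_n(s_n)\ge1/4$.
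\end{proof}

\subsection{Consistency of the testing procedure}

\citet{EH} prove consistency when $\E X^2<\infty$. Since Theorem \ref{thm:limits} controls the bootstrap law as $\hs\to1$, no moment condition is needed.

\begin{corollary}\label{cor:cons}
Let $X$ have a fixed law on $\N$ that is neither a Zeta law nor the point mass at $1$. Then $\tP\to0$ and $\hP\to0$ almost surely.
\end{corollary}

\begin{proof}
By the strong law, $\hs\to s_*\in[1,\infty)$ almost surely, where $s_*=1$ if $\E\log X=\infty$. Put $q_k=\PP(X=k)$. Lemma \ref{lem:bounds}(b) and the strong law in $L^2_w$ give
\[
n^{-1}S_n(\hs)\to\E h_{s_*}(X)=\sum_{k\ge1}\big(\mu_{k+1}(s_*)q_{k+1}-q_k\big)e_k .
\]
Comparing power series coefficients, as in \citet{EH}, we see that the limit vanishes only if $q_k=q_1k^{-s_*}$ for all $k$. This is excluded for $s_*>1$ and impossible for $s_*=1$. Thus $T_n\to\infty$ almost surely. By cases (i)--(iv), the null laws of $T_n$ are tight along every bounded parameter sequence. The claim follows.
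\end{proof}

\subsection{Parametric Bootstrap procedure}

The function
\[
\varrho(r)=r+\tfrac12(1-r)\log(1-r)
\]
is an increasing bijection of $(0,1)$ with $r/2<\varrho(r)<r$. Put $\bar\alpha=\varrho^{-1}(\alpha)$, so that $\alpha<\bar\alpha<2\alpha$. For $\alpha=0.01$, $0.05$ and $0.10$, the values of $\bar\alpha$ are $0.0198$, $0.0953$ and $0.1823$ to four decimals.

In case (vi) the bootstrap $p$-value will behave like a Poisson mid-$p$-value in the sense of \citet{L61}. The next lemma bounds the resulting rejection probability.

\begin{lemma}\label{lem:Poisson}
Let $\pi=(\pi_j)$ be the Poisson law with mean $\lambda$, and let $d>0$. Put $\mathcal D=\{j\in\N_0:|j-\lambda|>d\}$, and let $\mathcal A$ be a nonempty subset of $\{j\in\N_0:|j-\lambda|=d\}$. If $\pi(\mathcal D)+\frac12\pi(\mathcal A)\le\alpha\le1/10$, then $\pi(\mathcal D\cup\mathcal A)\le\bar\alpha$.
\end{lemma}

\begin{proof}
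Put $r=\pi(\mathcal D\cup\mathcal A)\le1/5$. It suffices to show
\begin{equation}\label{eq:atom}
\pi(\mathcal A)\le-(1-r)\log(1-r),
\end{equation}
since then $\varrho(r)\le r-\frac12\pi(\mathcal A)\le\alpha$.

If $0\notin\mathcal D\cup\mathcal A$, then $\mathcal A=\{j\}$ and $\mathcal D=\{j+1,j+2,\dots\}$ for some $j\ge1$. With $E(x)=\sum_{i<j}x^i/i!$ we have $1-r=e^{-\lambda}E(\lambda)$. Therefore
\[
-\log(1-r)=\int_0^\lambda\frac{x^{j-1}}{(j-1)!\,E(x)}{\rm d}x\ge\frac{\lambda^j}{j!\,E(\lambda)}=\frac{\pi_j}{1-r},
\]
which is \eqref{eq:atom}.

If $0\in\mathcal D\cup\mathcal A$, then $d\le\lambda$ and $e^{-\lambda}\le1/5$, so $\lambda>1.6$. Let $l=\lfloor\lambda+d\rfloor\le2\lambda$. If $i=\lambda-d$ is an integer, the inequality between the arithmetic and geometric means gives
\[
\frac{\pi_i}{\pi_l}=\frac{(i+1)\cdots l}{\lambda^{l-i}}\le\Big(1+\frac1{2\lambda}\Big)^{2\lambda}\le e .
\]
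So in every case $\pi(\mathcal A)\le(1+e)\pi_l$. On the other hand,
\[
\pi(\mathcal D)\ge\pi_{l+1}+\pi_{l+2}\ge\frac{\lambda}{2\lambda+1}\Big(1+\frac\lambda{2\lambda+2}\Big)\pi_l\ge0.49\,\pi_l .
\]
Thus $\pi(\mathcal A)\le8\pi(\mathcal D)$, that is, $\pi(\mathcal A)\le8r/9$. The function $-(1-r)\log(1-r)/r$ decreases, and at $r=1/5$ it equals $4\log(5/4)>8/9$. This proves \eqref{eq:atom}.
\end{proof}

\begin{theorem}\label{thm:boot}
For every weight $w$ the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item Under $\mathrm{Zeta}(s_n)$, $\hP$ converges in distribution to the uniform law on $(0,1)$ if and only if $n3^{-s_n}\to\infty$. In that case $\tP-\hP=o_\PP(1)$.
\item For $0<\alpha\le1/10$, $\ \lim_{n\to\infty}\sup_{s>1}\PP_s(\hP\le\alpha)=\bar\alpha$.
\item For $0<\alpha<1/2$, $\ \lim_{n\to\infty}\sup_{s>1}\PP_s(\tP\le\alpha)=\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
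By passing to subsequences, it suffices to examine the cases of Theorem \ref{thm:limits}. Among these, $n3^{-s_n}\to\infty$ holds exactly in (i)--(v).

\emph{Step 1: cases (i)--(v).} Theorem \ref{thm:limits} provides nondecreasing maps $\phi_n$ such that $\phi_n(T_n)$ has a continuous limit distribution function $H$. They are linear in (ii)--(v), and in (i) we take $\phi_n(x)=-n(s_n-1)\log\psi^{\leftarrow}(\sqrt{nx})$.

Let $\zeta(s_n)(s_n'-s_n)\to0$. Then $s_n'-s_n\to0$ and $(s_n'-1)/(s_n-1)\to1$. So $\phi_n(T_n)$ has the same limit under $\mathrm{Zeta}(s_n')$, and P\'olya's theorem gives $\sup_x|\overline H_{n,s_n'}(x)-1+H(\phi_n(x))|\to0$. Since $\zeta(s_n)(\hs-s_n)=o_\PP(1)$, we obtain
\[
\hP=1-H(\phi_n(T_n))+o_\PP(1),
\]
which is asymptotically uniform. Dividing $T_n$ by $1+1/\log n$ changes $\phi_n(T_n)$ by $o_\PP(1)$. In case (i) this follows from $\psi^{\leftarrow}(y/2)\le6\psi^{\leftarrow}(y)$, a consequence of \eqref{eq:psi}. Hence $\tP-\hP=o_\PP(1)$.

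\emph{Step 2: cases (vii)--(ix).} We show that $\hP\ge1/2-o_\PP(1)$. We may assume $\max_jX_j\le2$, and also $N_2\ge1$, since otherwise $\hP=1$. The likelihood equation gives $2^{-\hs}\le N_2/n$, so
\[
n3^{-\hs}\le n3^{-s_n}(N_2/\nu)^\theta=o_\PP(1),\qquad np_{\hs}(2)=N_2+O(n3^{-\hs}).
\]
Up to an error $o_\PP(1)$ in total variation, the bootstrap sample thus consists of ones and twos, and its number $N_2^*$ of twos is $\mathrm{Bin}(n,N_2/n)$. By \eqref{eq:ZS}, such a variable is at least $N_2$ with probability at least $1/2$. Both $N_2/n$ and $N_2^*/n$ tend to $0$ in probability, and $\Gamma$ increases near $0$. The claim follows.

\emph{Step 3: the $p$-value in case (vi).} On $\{\max_jX_j\le3\}$ we have $\sum_ju_{s_n}(X_j)=(\nu-N_2)\log2+O_\PP(1)$. Given $N_3=j$, the count $N_2$ is binomial with mean $\nu+o(1)$ and variance $\nu(1+o(1))$. By Lemma \ref{lem:lin},
\begin{equation}\label{eq:joint}
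\big(N_3,\ \sqrt\nu(\hs-s_n)\log2\big)\dto(\Pi,G_1),\qquad\text{with independent components.}
\end{equation}
Let $f_j(\sigma)=\|F_{n,j}(\sigma)\|^2/n$ and $J_n=\{\sigma:|\sigma-s_n|\le\nu^{-1/4}\}$. For fixed $j$, \eqref{eq:F} and \eqref{eq:Fprime} give, uniformly on $J_n$,
\begin{equation}\label{eq:f}
(3/4)^{s_n}f_j\to\frac{c_w(j-\lambda)^2}{\lambda},\qquad
(\log f_j)'\to\frac{2(\lambda\log\frac32+j\log2)}{j-\lambda}\quad\text{if }j\ne\lambda .
\end{equation}
For large $n$, therefore, $f_j$ is strictly increasing on $J_n$ if $j>\lambda$, and strictly decreasing if $j<\lambda$.

Let $|\sigma_n-s_n|\le\frac12\nu^{-1/4}$. Then \eqref{eq:joint} also holds with $\sigma_n$ in place of $s_n$. Under $\PP_{\sigma_n}$, we have $\hs\in J_n$ and $T_n=f_{N_3}(\hs)$ with probability tending to one. Consider
\[
\PP_{\sigma_n}\big(N_3=i,\ T_n\ge f_j(\sigma_n)\big).
\]
By \eqref{eq:f}, this tends to $\pi_i$ if $|i-\lambda|>|j-\lambda|$, and to $0$ if $|i-\lambda|<|j-\lambda|$. By monotonicity and \eqref{eq:joint}, it tends to $\pi_j/2$ if $i=j\ne\lambda$. For the same reason it is at least $\pi_i/2-o(1)$ if $i\ne\lambda$ and $f_i(\sigma_n)\ge f_j(\sigma_n)$.

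These statements are uniform in $\sigma_n$. We may sum over $i$ by tightness, and then insert the estimator from the original sample for $\sigma_n$. Write $\mathcal D_j=\{i:|i-\lambda|>|j-\lambda|\}$ and $\beta_j=\pi(\mathcal D_j)+\pi_j/2$. On $\{N_3=j\}$ we obtain, up to terms $o_\PP(1)$:
\begin{enumerate}[label=(\Alph*)]
\item If $j\ne\lambda$, then $\hP\ge\beta_j$, with equality if $j>2\lambda$.
\item If $j\ne\lambda$, $i=2\lambda-j\in\N_0$ and $f_i(\hs)\ge f_j(\hs)$, then $\hP\ge\beta_j+\pi_i/2$.
\item If $j=\lambda$, then $\hP\ge1-\pi_j\ge1-e^{-1}$.
\end{enumerate}
By (A), every limit law of $\hP$ has an atom. With Steps 1 and 2, this proves (a).

\emph{Step 4: proof of (b).} By Steps 1 and 2, only case (vi) matters for the upper bound. By (A) and (C), outside an event of vanishing probability, rejection requires $N_3\in\mathcal R=\{j\ne\lambda:\beta_j\le\alpha\}$. Let $d=\min_{j\in\mathcal R}|j-\lambda|$, let $\mathcal A\subset\mathcal R$ be the set of minimizers, and let $\mathcal D=\{j:|j-\lambda|>d\}$. If $\pi(\mathcal D)+\pi(\mathcal A)/2\le\alpha$, Lemma \ref{lem:Poisson} bounds the rejection probability by $\bar\alpha+o(1)$.

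Otherwise $\mathcal A=\{i,j\}$ with $i<\lambda<j$. The function $f_j-f_i$ increases on $J_n$. So on $\{\hs\in J_n\}$, the event $A_n=\{f_j(\hs)>f_i(\hs)\}$ says that $\hs$ lies in a half-line. By \eqref{eq:joint} and P\'olya's theorem, $A_n$ is asymptotically independent of $N_3$. By (B), rejection has vanishing probability on $\{N_3=i\}\cap A_n$ and on $\{N_3=j\}\cap A_n^c$. The rejection probability is thus at most
\[
\pi(\mathcal D)+\pi_j\PP(A_n)+\pi_i\PP(A_n^c)+o(1)\le\pi(\mathcal D)+\max\{\pi_i,\pi_j\}+o(1).
\]
Lemma \ref{lem:Poisson}, applied to $\{i\}$ and to $\{j\}$, bounds this by $\bar\alpha+o(1)$.

For the lower bound take $0<\lambda<-\log(1-\bar\alpha)$ and $s_n=\log_3(n/\lambda)$. Then $\lambda<1/2$, so equality holds in (A) for all $j\ge1$, and
\[
\beta_j\le\beta_1=\varrho(1-e^{-\lambda})<\alpha .
\]
The rejection probability is therefore at least $1-e^{-\lambda}-o(1)$. Letting $\lambda\uparrow-\log(1-\bar\alpha)$ proves (b).

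\emph{Step 5: proof of (c).} Step 1 gives the lower bound, and again only case (vi) remains. There $\nu$ grows like $n^{1-1/\theta}$, so $\nu^{-1/4}=o(1/\log n)$. By \eqref{eq:f}, for each fixed $j\ne\lambda$,
\[
f_j(\sigma)=f_j(s_n)\big(1+o(1/\log n)\big)\qquad\text{uniformly on }J_n .
\]
Fix $i$ and $j\ne\lambda$. For large $n$, the inequality $f_i(s_n)\ge f_j(s_n)$ forces $i\ne\lambda$. It then implies $f_i(\sigma')\ge f_j(\sigma)/(1+1/\log n)$ for all $\sigma,\sigma'\in J_n$. Hence, on $\{N_3=j\}$,
\[
\tP\ge v_n(j)-o_\PP(1),\qquad v_n(j)=\PP\big(f_\Pi(s_n)\ge f_j(s_n)\big).
\]
Now $v_n(\Pi)$ is the $p$-value of the statistic $f_\Pi(s_n)$, so $\PP(v_n(\Pi)\le x)\le x$ for all $x\ge0$. Moreover $N_3\to\Pi$ in total variation, and (C) covers $j=\lambda$. Therefore $\limsup_n\PP_{s_n}(\tP\le\alpha)\le\alpha$.
\end{proof}

\begin{remark}\label{rem:MC}
\citet{EH} reject when $T_n$ exceeds the empirical $(1-\alpha)$-quantile $c^*_{n,b}(\alpha)$ of $b$ bootstrap replicates. Equivalently, they reject when at most a fraction $\alpha$ of the replicates is at least $T_n$. This fraction is $\hP+O_\PP(b^{-1/2})$, uniformly in $n$ and $s$. The proof above uses the $p$-values only up to $o_\PP(1)$, so Theorem \ref{thm:boot} also holds for their Monte Carlo versions whenever $b=b_n\to\infty$. The modified test rejects if
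\[
T_n>(1+1/\log n)\,c^*_{n,b}(\alpha).
\]
A small enlargement of the critical value is used for a similar purpose by \citet{AS}.
\end{remark}

\section{Comments and Outlook}\label{sec:out}

We have extended the limit theorem of \citet{EH} to all parameter sequences, with a uniform error bound and an exact criterion for the Gaussian approximation. The value $3$ in this criterion has a simple explanation. For large $s$, the sample size and the likelihood equation absorb the fluctuations of $N_1$ and $N_2$, so $N_3$ is the first count that carries information about fit. The two ends of the parameter space behave differently. Near $s=1$ the bootstrap remains exact even where the Gaussian approximation fails. Near $s=\log_3n$ both fail.

Some questions remain open. Our proof gives a very large constant in Theorem \ref{thm:BE}, and a constant of practical size would need a different argument. Corollary \ref{cor:sharp} shows that the bound has the optimal order as a function of $np_s(3)$; we do not claim that $n^{-1/2}$ is optimal at a fixed $s$. Theorem \ref{thm:boot}(b) covers $\alpha\le1/10$, and at larger levels other Poisson means may be least favorable. Finally, the statements on size are asymptotic, and we report no simulations. The factor $1+1/\log n$ may be replaced by $1+\varepsilon_n$ for any $\varepsilon_n\to0$ with $n^{(1-1/\theta)/4}\varepsilon_n\to\infty$, by the same proof. A Monte Carlo study could guide this choice in moderate samples.

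\begin{thebibliography}{99}

\bibitem[Andrews and Guggenberger(2010)]{AG}
Andrews, D.~W.~K. and Guggenberger, P. (2010). Asymptotic size and a problem with subsampling and with the $m$ out of $n$ bootstrap. {\em Econometric Theory}, 26:426--468.

\bibitem[Andrews and Shi(2013)]{AS}
Andrews, D.~W.~K. and Shi, X. (2013). Inference based on conditional moment inequalities. {\em Econometrica}, 81:609--666.

\bibitem[Bentkus and G\"otze(1997)]{BG}
Bentkus, V. and G\"otze, F. (1997). Uniform rates of convergence in the CLT for quadratic forms in multidimensional spaces. {\em Probability Theory and Related Fields}, 109:367--416.

\bibitem[Betsch et~al.(2022)]{BEN}
Betsch, S., Ebner, B., and Nestmann, F. (2022). Characterizations of non-normalized discrete probability distributions and their application in statistics. {\em Electronic Journal of Statistics}, 16:1303--1329.

\bibitem[Bhati et~al.(2026)]{BEK}
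Bhati, D., Ebner, B., and Khandelwal, S. (2026). A Stein characterization-type omnibus tests for the discrete Pareto distribution. arXiv:2605.05744.

\bibitem[Carter and Pollard(2004)]{CP}
Carter, A. and Pollard, D. (2004). Tusn\'ady's inequality revisited. {\em The Annals of Statistics}, 32:2731--2741.

\bibitem[Ebner and Hlubinka(2025)]{EH}
Ebner, B. and Hlubinka, D. (2025). A goodness-of-fit test for the Zeta distribution with unknown parameter. arXiv:2512.24128.

\bibitem[Henze(1996)]{H96}
Henze, N. (1996). Empirical-distribution-function goodness-of-fit tests for discrete models. {\em The Canadian Journal of Statistics}, 24:81--93.

\bibitem[Lancaster(1961)]{L61}
Lancaster, H.~O. (1961). Significance tests in discrete distributions. {\em Journal of the American Statistical Association}, 56:223--234.

\bibitem[Liu et~al.(2026)]{LLSSX}
Liu, C., Liu, S.-H., Shao, Q.-M., Shi, H., and Xu, J.-Y. (2026). Berry--Esseen bounds for degenerate U-statistics. arXiv:2612.30656.

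\bibitem[Loh and Zheng(2009)]{LZ}
Loh, W.-Y. and Zheng, W. (2009). On bootstrap tests of hypotheses. In {\em Optimality: The Third Erich L. Lehmann Symposium}, IMS Lecture Notes--Monograph Series 57, pages 93--116.

\bibitem[Meintanis(2009)]{M09}
Meintanis, S.~G. (2009). A unified approach of testing for discrete and continuous Pareto laws. {\em Statistical Papers}, 50:569--580.

\bibitem[Zubkov and Serov(2013)]{ZS}
Zubkov, A.~M. and Serov, A.~A. (2013). A complete proof of universal inequalities for the distribution function of the binomial law. {\em Theory of Probability and Its Applications}, 57:539--544. arXiv:1207.3838.

\end{thebibliography}

\end{document}
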